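\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,graphicx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\p{\mathbf{p}}
\def\uu{\mathbf{u}}
\def\x{\mathbf{x}}
\def\e{\mathbf{e}}
\def\G{\mathcal{G}}
\newcommand{\circled}[1]{\text{\textcircled{\scriptsize #1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adversarial Bandits with Unbounded Losses:\\ The Feedback Decides Which Sign Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial bandits with losses of unknown scale, non-negative losses admit regret proportional to $\sqrt{\sum_t\|\ell_t\|_\infty^2}$, while the known guarantees for negative losses are weaker. We show that the feedback determines which sign is hard. With graph feedback, such a bound is attainable for non-negative losses exactly when every arm observes itself, and for non-positive losses exactly when every arm is observed by all the others. These are the two alternatives in the definition of strong observability. In every other observable case the bound must grow by a factor of order $T^{1/6}$. For long horizons we determine the optimal adaptive and worst-case regret, up to logarithms, for each sign and every family of observable graphs. We also find the optimal rates at shorter horizons when only the independence number of the strongly observable graphs is known.
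\end{abstract}

\section{Introduction}
The adversarial multi-armed bandit (MAB) problem \cite{ACFS02} is usually studied with losses in a known interval. The sign of the losses then plays no role in the minimax regret, because the interval can be shifted. Costs and profits often come with no useful bound, however, and without a bound no shift is available.

Chen and Zhang \cite{CZ23} found an asymmetry in this setting. Let $V=\sum_{t=1}^T\|\ell_t\|_\infty^2$. For non-negative losses on $n$ arms, their algorithm \texttt{UMAB-NN} has regret $\widetilde O(\sqrt{nV})$ with no knowledge of the scale and no added exploration. For general losses, their algorithm \texttt{UMAB-G} clips and explores. Its non-adaptive version pays a further $\widetilde O(\ell_\infty^-\sqrt{nT})$, where $\ell_\infty^-$ is the size of the most negative loss.

A large positive loss hurts when it falls on the arm that was played. A large negative loss hurts when it falls on an arm that was not played. Bandit feedback reveals the first event and hides the second, which suggests that other feedback could remove the asymmetry or reverse it. We therefore study the following question:
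\begin{center}
\textbf{What must the player observe} in order to adapt to unbounded losses \textbf{of a given sign},\\ and what is the cost of observing less?
\end{center}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{||c|c|c|c||}
\hline
\textbf{Result} & \textbf{Feedback} & \textbf{Losses} & \textbf{Regret}\\
\hline\hline
\cite{ACDK15} & strongly observable graphs & $[0,1]$ & $\widetilde\Theta(\sqrt{\alpha T})$\\
\cite{CZ23} & bandit & non-negative & $\widetilde O(\sqrt{nV})$\\
\cite{CZ23} & bandit & general & $\widetilde O(\sqrt{nV}+\ell_\infty^-\sqrt{nT}+n^2\ell_\infty)$\\
\cite{CZ24} & bandit & general & $\Theta(\ell_\infty\sqrt{nT})$\\
\textbf{Theorem \ref{thm:P}} & any observable family & sign $\sigma$ & $\widetilde\Theta(\sqrt\alpha+\delta_\sigma^{1/3}T^{1/6})\sqrt V$\\
\textbf{Theorem \ref{thm:Q}} & any strongly observable family & non-negative & $\widetilde\Theta(\ell_\infty\sqrt{\alpha T})$\\
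\textbf{Theorem \ref{thm:Q}} & any strongly observable family & non-positive or general & $\widetilde\Theta(\ell_\infty\sqrt{(\alpha+\delta_-)T})$\\
\hline
\end{tabular}}
\caption{Earlier and new bounds for $T\ge n^3$. The scale is unknown in all rows but the first. Here $\alpha$ is the independence number and $\delta_\sigma$ is defined in (\ref{eq:delta}).}
\label{tab:main}
\end{table}

We answer it in the feedback graph model, which includes bandits and full information. Our contributions are listed below and compared with earlier work in Table~\ref{tab:main}.
\begin{enumerate}
\item We determine the best coefficient of $\sqrt V$ for each sign and every observable family of graphs. It is $\widetilde\Theta(\sqrt\alpha+\delta_\sigma^{1/3}T^{1/6})$, where $\delta_\sigma$ is a domination parameter that depends on the sign. For strongly observable families the second term is tight up to an absolute constant. In particular, a player who sees every loss except its own faces the \textbf{opposite asymmetry} to a bandit player.
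\item We also determine the best coefficient of the largest loss $\ell_\infty$. When the graph changes over time, the sign matters here too. There is a family with $\alpha=2$ on which non-negative losses are nearly as easy as under full information, while non-positive losses are as hard as under bandit feedback.
\item For the family of all strongly observable graphs with independence number at most $\alpha$, we remove the long-horizon assumption. With negative losses the worst-case rate is $\min\{\sqrt{nT},\alpha^{1/3}T^{2/3}\}$, and the adaptive coefficient is $\min\{n^{1/3}T^{1/6},\alpha^{1/5}T^{3/10}\}$.
\end{enumerate}

\section{Problem Setup and Related Works}
Throughout, $n,T\ge2$ and $\Lambda=\ln(nT)\ge1$. We write $\Delta_n$ for the probability simplex, $\e_k$ for the $k$th basis vector and $\mathbf 1_n$ for the all-ones vector. For $\x\in\R^n$ and $S\subseteq[n]$, let $\x(S)=\sum_{j\in S}x_j$. For a real $z$, let $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. We set $\ell_\infty=\max_t\|\ell_t\|_\infty$ and $\ell_\infty^-=\max_{t,k}\ell_{t,k}^-$. In our results, $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides fixed powers of $\Lambda$.

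\paragraph{Bandits with graph feedback:}
A feedback graph $G$ is a directed graph on $[n]$, possibly with loops. An edge $j\to k$ means that playing $j$ reveals the loss of $k$. Let $N_G(k)=\{j:j\to k\}$. All graphs in this paper are \emph{observable}, meaning that every $N_G(k)$ is non-empty.

The player knows $T$ and a family $\G$ of graphs. An oblivious adversary fixes $G_t\in\G$ and $\ell_t\in\R^n$ for all $t$. In round $t$ the player chooses $k_t$, and afterwards sees $G_t$ and the losses $\ell_{t,k}$ with $k_t\in N_{G_t}(k)$. A fixed graph is the case $|\G|=1$, and MAB is the graph consisting of the $n$ loops. We write $\alpha$ for the largest independence number in $\G$, ignoring loops and directions. The regret is
\[
\mathcal R_T=\E\Big[\sum\nolimits_{t=1}^T\ell_{t,k_t}\Big]-\min_{k\in[n]}\sum\nolimits_{t=1}^T\ell_{t,k}.
\]

\paragraph{Signs and coefficients:}
The symbols $\sigma=+,-,\pm$ stand for non-negative, non-positive and general losses. The player knows $\sigma$ and nothing about the scale. Let $P_\sigma$ be the infimum of all $P$ for which some algorithm satisfies $\mathcal R_T\le P\sqrt V$ on every graph sequence in $\G$ and every loss sequence of sign $\sigma$. Define $Q_\sigma$ in the same way from $\mathcal R_T\le Q\,\ell_\infty$. Since $V\le T\ell_\infty^2$, we have $Q_\sigma\le P_\sigma\sqrt T$.

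\subsection{Related Works}
\paragraph{Scale-free algorithms:}
Under full information, regret $\widetilde O(\sqrt V)$ is attainable for general losses \cite{REGK14,OP18}. Moulin et al.\ \cite{MEH25} remove the dependence on the largest loss among all experts, and our update is a one-sided variant of theirs. For MAB, Hadiji and Stoltz \cite{HS23} adapt to an unknown range, Putta and Agrawal \cite{PA22} and Chen and Zhang \cite{CZ23} give data-dependent bounds, and \cite{CZ24} attains the minimax rate. Kwon and Perchet \cite{KP16} found a different asymmetry between gains and losses, which comes from sparsity and occurs with a known range. These works do not consider graph feedback.

\paragraph{Feedback graphs:}
The model is due to Mannor and Shamir \cite{MS11}. A graph is \emph{strongly observable} if every arm has a loop or is observed by all other arms, and \emph{weakly observable} otherwise. We use the following result of Alon et al.\ \cite[Theorem~1]{ACDK15}. For a fixed graph, losses in $[0,1]$ and $T\ge n^3$, the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$ in the first case. It is $\widetilde\Theta(\delta^{1/3}T^{2/3})$ in the second, where $\delta\ge1$ is the weak domination number. The same paper shows that the first rate persists when the graphs vary and are revealed after the action; see also \cite{KNVM14}. Fractional domination was used for weakly observable graphs in \cite{CHLZ21}. Small-loss bounds are studied in \cite{LST18,LLZ20,ZZLM26}, for losses with a known range.

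\section{Algorithm and Analysis}
Two sets of arms govern the problem:
\[
W_+(G)=\{k:k\notin N_G(k)\},\qquad W_-(G)=\{k:j\notin N_G(k)\text{ for some }j\ne k\}.
\]
A positive loss on an arm of $W_+$ can be suffered without being seen. A negative loss on an arm of $W_-$ can be missed without being seen. Put $W_\pm=W_+\cup W_-$. Strong observability says exactly that $W_+\cap W_-=\emptyset$, and we call $\G$ strongly observable if all its members are.

The cost of watching these sets is measured by
\begin{align}\label{eq:delta}
\delta_+=\sup_{\p\in\Delta_n}\min_{\uu\in\Delta_n}\max_{G\in\G}\sum_{k\in W_+(G)}\frac{p_k}{\uu(N_G(k))},\qquad
\delta_-=\min_{\uu\in\Delta_n}\max_{G\in\G}\max_{k\in W_-(G)}\frac1{\uu(N_G(k))},
\end{align}
and $\delta_\pm=\delta_++\delta_-$. Empty maxima and $0/0$ are read as zero. The definitions differ because positive losses must be watched under the player's own distribution, while negative losses must be watched on an unknown comparator. For a single graph, the minimax theorem shows that $\delta_+$ and $\delta_-$ are the fractional domination numbers of $W_+$ and $W_-$. In general, each is zero if its set is empty in every graph, and lies in $[1,n]$ otherwise. We denote the minimizers in (\ref{eq:delta}) by $\uu^+(\p)$ and $\uu^-$.

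Algorithm~\ref{alg} is mirror descent with a separate learning rate for each arm. It uses
\[
\mathcal K=\{\p\in\Delta_n:p_k\ge1/(nT)\ \forall k\},\qquad \psi(x,y)=x\ln(x/y)-x+y.
\]
The estimates are unbiased and are never clipped. When an arm has a very negative estimate, its learning rate $1/b_{t,k}$ is lowered before the update. Multiplying all losses by a positive constant leaves the play unchanged.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Exploration rate $\gamma\in[0,1/2]$, a rule for choosing $\uu_t\in\Delta_n$, $\p_1=\mathbf 1_n/n$}
\For{$t=1,\dots,T$}{
Play $k_t\sim\p_t'=(1-\gamma)\p_t+\gamma\uu_t$. Observe $G_t$ and the revealed losses\;
Set $q_{t,k}=\p_t'(N_{G_t}(k))$ and $\hat\ell_{t,k}=\ell_{t,k}\,\I\{k_t\in N_{G_t}(k)\}/q_{t,k}$\;
Set $r_{t,k}=\langle\hat\ell_t,\p_t\rangle-\hat\ell_{t,k}$, \ $v_t=\sum_kp_{t,k}r_{t,k}^2$, \ $S_t=\sum_{s\le t}v_s$\;
Set $h_{t,k}=\max_{s\le t}r_{s,k}^+$ and $b_{t,k}=\sqrt{S_t/\Lambda+h_{t,k}^2}$\;
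Set $\p_{t+1}=\arg\min_{\p\in\mathcal K}\big(-\langle r_t,\p\rangle+\sum_kb_{t,k}\psi(p_k,p_{t,k})\big)$, or $\p_{t+1}=\p_t$ if $S_t=0$\;
}
\caption{\texttt{UGB}: Unbounded Graph Bandit}
\label{alg}
\end{algorithm}

\subsection{Adaptive regret}
\begin{theorem}\label{thm:P}
Let $T\ge n^3$. For every family $\G$ and every $\sigma\in\{+,-,\pm\}$,
\[
P_\sigma=\widetilde\Theta\big(\sqrt\alpha+\delta_\sigma^{1/3}T^{1/6}\big).
\]
Algorithm~\ref{alg} attains this with $\gamma=\frac12(\delta_\sigma/T)^{1/3}$ and $\uu_t=\frac12(\uu^+(\p_t)+\uu^-)$. If $\G$ is strongly observable and $\delta_\sigma>0$, then moreover
\begin{align}\label{eq:sharp}
\tfrac18\,\delta_\sigma^{1/3}T^{1/6}\le P_\sigma\le13\,\delta_\sigma^{1/3}T^{1/6}+14n^2\Lambda.
\end{align}
\end{theorem}
For a given family, regret $\mathrm{polylog}(T)\sqrt V$ is therefore attainable exactly when $\delta_\sigma=0$, and in that case we can take $\gamma=0$. Non-negative losses require all the loops. Non-positive losses require all the other edges. General losses require full information, and one missing edge already costs $T^{1/6}$.

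On strongly observable families this cost is caused by the unknown scale. Given a bound $M\ge\ell_\infty$, regret $O(n^2\Lambda(\sqrt V+M))$ is attainable for general losses (Appendix~\ref{app:barrier}).

\paragraph{Proof sketch of Theorem \ref{thm:P}}
Fix a comparator arm $k$ and let $\p^\dagger=(1-1/T)\e_k+\mathbf 1_n/(nT)$. The first step is a pathwise bound in which the comparator enters only through the positive part of its instantaneous regret.
\begin{lemma}\label{lem:omd}
For any $\hat\ell_1,\dots,\hat\ell_T\in\R^n$, lines 4--6 of Algorithm~\ref{alg} ensure
\[
\sum\nolimits_t\langle\hat\ell_t,\p_t-\p^\dagger\rangle\le7\sqrt{\Lambda S_T}+\Lambda h_{T,k}.
\]
\end{lemma}
The two sets $W_+$ and $W_-$ come from the inequality
\begin{align}\label{eq:split}
r_{t,k}^+\le\sum\nolimits_jp_{t,j}\hat\ell_{t,j}^++(1-p_{t,k})\hat\ell_{t,k}^-.
\end{align}
If $j$ has a loop, the factor $p_{t,j}$ cancels its importance weight. If $k$ is observed by all other arms, the factor $1-p_{t,k}$ does the same. Only the remaining arms need exploration.
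\begin{lemma}\label{lem:master}
Allow $\ell_t$ and $\uu_t$ to depend on the past, and suppose $\|\ell_t\|_\infty\le a_t$ for deterministic $a_t$. Then Algorithm~\ref{alg} satisfies
\[
\E\sum_t(\ell_{t,k_t}-\ell_{t,k})\le35\Lambda^{3/2}\sqrt{\alpha\sum\nolimits_ta_t^2}+2\gamma\sum_ta_t+\Lambda\big(10\cdot\circled1+\circled2+\circled3\big),
\]
where
\begin{gather*}
\circled1=\Big(\E\sum_t\sum_{j\in W_+(G_t)\cap W_-(G_t)}p_{t,j}\hat\ell_{t,j}^2\Big)^{1/2},\\
\circled2=\E\max_t\sum_{j\in W_+(G_t)}p_{t,j}\hat\ell_{t,j}^+,\qquad
\circled3=\E\max_t\I\{k\in W_-(G_t)\}\,\hat\ell_{t,k}^-.
\end{gather*}
\end{lemma}
Term $\circled1$ is due to weak observability, $\circled2$ to positive losses and $\circled3$ to negative losses. Each is at most $\sqrt{2\delta_\sigma V/\gamma}$, and balancing this against $\gamma\sqrt{TV}$ gives the upper bound. A log-barrier algorithm removes the logarithm from the leading term.
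\begin{lemma}\label{lem:barrier}
The upper bound in (\ref{eq:sharp}) holds.
\end{lemma}

For the lower bound we start with constant losses under which arm $i$ is best. A good player rarely leaves $i$, so about $m$ very large losses can be hidden where $i$ does not look. Hadiji and Stoltz \cite{HS23} used unseen losses of diverging size in a related way, for stochastic bandits.
\begin{lemma}\label{lem:spike}
Fix $\sigma\in\{+,-\}$, an arm $i$, a distribution $\mu$ on $\G$, and numbers $d\ge1$ and $\phi\in(0,1]$. Suppose that for every $\x\in\R_+^n$ there are an arm $k$ and a set $H\subseteq\G$ with $\mu(H)\ge\phi$ such that
\[
\x(N_G(k))\le\frac1d\sum\nolimits_{j\ne i}x_j\quad\text{for all }G\in H,
\]
where $k=i$ if $\sigma=+$ and $k\ne i$ if $\sigma=-$. Then for every $0<m\le\phi T$,
\[
P_\sigma\ge\tfrac14\min\{d\sqrt T/m,\ \sqrt m\},\qquad Q_\sigma\ge\tfrac14\min\{dT/m,\ m\}.
\]
\end{lemma}
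This gives the dependence on $\delta_-$, and it gives $P_+\ge T^{1/6}/4$ whenever $\delta_+>0$. Large values of $\delta_+$ are already costly for bounded losses. The next lemma extends the weakly observable lower bound of \cite{ACDK15} from one graph to a family.
\begin{lemma}\label{lem:noise}
Let $L=\lceil\log_2n\rceil+3$. If $T\ge n^3$ and $\delta_+\ge64L$, then every algorithm has regret $\Omega(\delta_+^{1/3}T^{2/3}L^{-5/3})$ on some sequence with losses in $[0,1]$.
\end{lemma}

\subsection{Worst-case regret and short horizons}
\begin{theorem}\label{thm:Q}
Let $T\ge n^3$. If $\G$ is strongly observable, then
\[
Q_+=\widetilde\Theta(\sqrt{\alpha T}),\qquad Q_-,Q_\pm=\widetilde\Theta(\sqrt{\alpha T})+\Theta(\sqrt{\delta_-T}).
\]
Otherwise $Q_\sigma=\widetilde\Theta(\delta_+^{1/3}T^{2/3})$ for every $\sigma$.
\end{theorem}
A single strongly observable graph has $\delta_-\le2\alpha$, so its worst-case rate does not depend on the sign. The same is true if each $G_t$ is announced before round $t$ (Appendix~\ref{app:graphs}). In our protocol one distribution must dominate all graphs of the family, and $\delta_-$ can equal $n$ while $\alpha=2$.

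When $n$ is large compared with $T$, it is cheaper to leave each arm unwatched in some rounds. This changes the exponents.
\begin{theorem}\label{thm:short}
Let $2\le\alpha\le\min(n,T)$, and let $\G$ consist of all strongly observable graphs with independence number at most $\alpha$. Put $F=\min\{\sqrt{nT},\alpha^{1/3}T^{2/3}\}$. Then $Q_+=\widetilde O(\sqrt{\alpha T})$, while for $\sigma\in\{-,\pm\}$,
\[
\Omega(F)\le Q_\sigma\le O(F)+\widetilde O(\sqrt{\alpha T}),\qquad
P_\sigma=\widetilde\Theta\big(\min\{n^{1/3}T^{1/6},\ \alpha^{1/5}T^{3/10}\}\big).
\]
The lower bounds use only undirected graphs with all loops.
\end{theorem}

\paragraph{Proof sketch of Theorems \ref{thm:Q} and \ref{thm:short}}
Consider distributions $\pi_t\in\Delta_n$ that depend only on the graph sequence and are available before round $t$. Call round $t$ \emph{bad} for arm $k$ if $k\in W_-(G_t)$ and $\pi_t(N_{G_t}(k))<1/d$. We say that $(\pi_t)$ is a $(d,B)$-\emph{cover} if every arm has at most $B$ bad rounds.
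\begin{lemma}\label{lem:cover}
Let $\G$ be strongly observable and let $(\pi_t)$ be a $(d,B)$-cover with $2\le d\le T$. For general losses, each of the following bounds is attainable:
\begin{align}
\mathcal R_T&\le\widetilde O\big(\sqrt\alpha+\sqrt B+d^{1/3}T^{1/6}\big)\sqrt V,\label{eq:coverP}\\
\mathcal R_T&\le\ell_\infty\big(86\Lambda^{3/2}\sqrt{\alpha T}+2\sqrt{dT}\big)+\ell_\infty^-\big(4\sqrt{dT}+B\big).\label{eq:coverQ}
\end{align}
\end{lemma}
Theorem~\ref{thm:Q} uses $\pi_t=\uu^-$, which has no bad rounds. For Theorem~\ref{thm:short} we double an arm's weight after each of its bad rounds, in the manner of Clarkson's reweighting \cite{C95}. This gives $B\le\log_2n+3\alpha T/d$. The matching lower bound applies Lemma~\ref{lem:spike} to a clique from which $\alpha-1$ random arms are cut off in each round.

\section{Examples}
We report no experiments. Table~\ref{tab:ex} instead evaluates Theorems~\ref{thm:P} and~\ref{thm:Q} on five feedback models.

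\begin{table}[h]
\centering
\begin{tabular}{||l|c|c|c|c|c||}
\hline
\textbf{Feedback} & $(\alpha,\delta_+,\delta_-)$ & $P_+$ & $P_-$ & $Q_+$ & $Q_-$\\
\hline\hline
Full information & $(1,0,0)$ & $1$ & $1$ & $\sqrt T$ & $\sqrt T$\\
Bandit & $(n,0,n)$ & $\sqrt n$ & $n^{1/3}T^{1/6}$ & $\sqrt{nT}$ & $\sqrt{nT}$\\
All but the played arm & $(1,\frac n{n-1},0)$ & $T^{1/6}$ & $1$ & $\sqrt T$ & $\sqrt T$\\
Threshold & $(1,0,1)$ & $1$ & $T^{1/6}$ & $\sqrt T$ & $\sqrt T$\\
One arm cut off & $(2,0,n)$ & $1$ & $n^{1/3}T^{1/6}$ & $\sqrt T$ & $\sqrt{nT}$\\
\hline
\end{tabular}
\caption{Optimal coefficients for $T\ge n^3$, up to logarithms.}
\label{tab:ex}
\end{table}

\paragraph{Threshold feedback}
Here $j\to k$ when $k\le j$, as when stocking $j$ units reveals the outcome of every smaller order. For bounded losses this graph is nearly as good as full information. With an unknown scale that remains true for costs, but the adaptive bound fails for profits.

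\paragraph{One arm cut off}
This family has one graph for each arm $k$. In that graph $k$ has only its loop, and the other arms form a clique with loops. A player in the clique sees $n-1$ of the $n$ losses. For non-positive losses of unknown scale, these side observations improve the minimax regret over bandit feedback by at most a constant factor.

\section{Conclusion}
With an unknown scale, the two alternatives in the definition of strong observability protect against opposite signs. We determined the cost of lacking either one, for every observable family of graphs. Our results concern expected regret against an oblivious adversary, with $T$ and $\G$ known. The exact logarithmic factors, and short horizons for arbitrary families, remain open.

\newpage
\appendix
\section{Additional Discussion of Closely Related Works}
\subsection{Comparison to \cite{CZ23,CZ24}}
On the bandit graph with $T\ge n$, take $\uu_t$ uniform and $\gamma=\frac12\sqrt{n/T}$. Then $\circled1=\circled2=0$ and $\circled3\le2\ell_\infty^-\sqrt{nT}$. Lemma~\ref{lem:master} gives $\widetilde O(\sqrt{nV}+\ell_\infty^-\sqrt{nT})$, which is the non-adaptive bound of \texttt{UMAB-G} without its $n^2\ell_\infty$ term. Theorem~\ref{thm:P} shows that the second term cannot simply be dropped.

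Two devices in our proofs come from these papers. Lemma~\ref{lem:barrier} combines the log-barrier with clipping at previously seen losses, as in \cite{CZ23} (see also \cite{C19}). Lemma~\ref{lem:cover} shifts the losses by a running threshold, as in \cite{CZ24}.

\subsection{Comparison to \cite{MEH25}}
The regularizer, the truncated simplex and the use of per-arm rates chosen after seeing $r_t$ are taken from their algorithm \texttt{LoOT-Free OMD}. Its bound involves $(\sum_tr_{t,k}^2)^{1/2}$. With importance weights this quantity is large for a rarely observed comparator, whatever the sign of the losses. Lemma~\ref{lem:omd} replaces it with $\max_tr_{t,k}^+$, which is what allows (\ref{eq:split}) to separate the signs.

\subsection{Comparison to bounded graph feedback}\label{app:graphs}
The factors $p_j(1-p_j)$ in our variance bound appear in \cite{ACDK15}, and the stability of the log-barrier on strongly observable graphs appears in \cite{LLZ20}. Choosing $\uu^+(\p_t)$ by a minimax problem is in the spirit of \cite{LS20}.

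For bounded losses and strongly observable graphs, the rate $\widetilde O(\sqrt{\alpha T})$ does not require seeing $G_t$ in advance \cite{ACDK15}. For general unbounded losses, Theorem~\ref{thm:short} shows that this rate is lost. Advance notice restores it, as follows.

Let $G$ be strongly observable and let $\mathbf y$ be a distribution on $W_-(G)$. All arms of this set have loops. Apply Lemma~\ref{lem:graph} below to the reversed graph with $\theta=\max_j\mathbf y(\{k:j\to k\})$. It gives $\theta\ge1/(2\alpha)$. By the minimax theorem, some $\pi\in\Delta_n$ has $\pi(N_G(k))\ge1/(2\alpha)$ for all $k\in W_-(G)$. Thus $\delta_-\le2\alpha$ for a single graph. A player who is shown $G_t$ in advance has a $(2\alpha,0)$-cover, and (\ref{eq:coverQ}) gives $\widetilde O(\ell_\infty\sqrt{\alpha T})$. If $T<2\alpha$, this bound is trivial.

\section{Proof of Theorem~\ref{thm:P}}
\subsection{Main proof and statement of technical lemmas}\label{app:main}
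Let $\E_t$ denote expectation given the past. Then $\E_t\hat\ell_{t,j}=\ell_{t,j}$ and $\E_t\hat\ell_{t,j}^2=\ell_{t,j}^2/q_{t,j}$. We will repeatedly use
\begin{align}\label{eq:max}
\E\max_tX_t\le\Big(\sum_t\E X_t^2\Big)^{1/2},\qquad\Big(\sum_{j\in S}p_{t,j}\hat\ell_{t,j}^+\Big)^2\le\sum_{j\in S}p_{t,j}\hat\ell_{t,j}^2.
\end{align}

\paragraph{Upper bound.}
Apply Lemma~\ref{lem:master} with $a_t=\|\ell_t\|_\infty$. Note that $\circled2=0$ if $\sigma=-$, and $\circled3=0$ if $\sigma=+$. If $\delta_\sigma=0$, all three terms vanish. Otherwise the choice of $\uu_t$ gives
\begin{align}\label{eq:explore}
\sum_{j\in W_+(G_t)}\frac{p_{t,j}}{q_{t,j}}\le\frac{2\delta_+}\gamma,\qquad\frac1{q_{t,j}}\le\frac{2\delta_-}\gamma\quad\text{for }j\in W_-(G_t).
\end{align}
Either inequality bounds $\circled1$. By (\ref{eq:max}), the first bounds $\circled2$ and the second bounds $\circled3$. Each term is thus at most $\sqrt{2\delta_\sigma V/\gamma}=2\delta_\sigma^{1/3}T^{1/6}\sqrt V$. Since $\sum_ta_t\le\sqrt{TV}$,
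\[
\mathcal R_T\le\big(35\Lambda^{3/2}\sqrt\alpha+25\Lambda\,\delta_\sigma^{1/3}T^{1/6}\big)\sqrt V.
\]

\paragraph{Lower bound in $\alpha$.}
Repeat a graph with independence number $\alpha$. Since $T^{2/3}\ge\sqrt{nT}$, both cases of \cite[Theorem~1]{ACDK15} give regret $\widetilde\Omega(\sqrt{\alpha T})$ for losses in $[0,1]$. A shift gives the same for $[-1,0]$. Hence $Q_\sigma=\widetilde\Omega(\sqrt{\alpha T})$ and $P_\sigma=\widetilde\Omega(\sqrt\alpha)$ for every $\sigma$.

\paragraph{Lower bound in $\delta_-$.}
Suppose $\delta_->0$. For each arm $i$, define
\[
U_i=\{(G,k):G\in\G,\ k\ne i,\ i\notin N_G(k)\},\qquad
d_i=\min\{\|\x\|_1:\x\ge0,\ \x(N_G(k))\ge1\ \forall(G,k)\in U_i\}.
\]
Choose $i$ maximizing $d_i$ and put $d=d_i$. Some $U_j$ is non-empty, so $1\le d\le n$. Every pair $(G,k)$ lies in $U_1\cup U_2$, or else $k$ is observed in $G$ by arm $1$ or arm $2$. Adding $\e_1+\e_2$ to the optimal solutions for $U_1$ and $U_2$ therefore covers all pairs. Normalizing gives $\delta_-\le2d+2\le4d$.

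The dual of the program for $d_i$ has $n$ constraints, so it has an optimal solution with at most $n$ non-zero entries. Hence some $U'\subseteq U_i$ with $|U'|\le n$ defines a program with the same value $d$. Let $\mu$ be uniform on the graphs appearing in $U'$.

For any $\x\ge0$, some $(G,k)\in U'$ has $\x(N_G(k))\le\frac1d\sum_{j\ne i}x_j$. Otherwise, setting $x_i=0$ and rescaling would give a feasible point of value below $d$. So Lemma~\ref{lem:spike} applies with $H=\{G\}$ and $\phi=1/n$. The values $m=d^{2/3}T^{1/3}$ and $m=\sqrt{dT}$ are both at most $T/n$, and they give
\begin{align}\label{eq:lowminus}
P_-\ge\tfrac14(\delta_-/4)^{1/3}T^{1/6},\qquad Q_-\ge\tfrac18\sqrt{\delta_-T}.
\end{align}

\paragraph{Lower bound in $\delta_+$.}
If $\delta_+>0$, some graph has an arm $i$ without a loop. Apply Lemma~\ref{lem:spike} to that graph with $d=\phi=1$ and $m=T^{1/3}$. This gives $P_+\ge T^{1/6}/4$, which suffices when $\delta_+<64L$. For larger $\delta_+$, use Lemma~\ref{lem:noise} and $P_+\ge Q_+/\sqrt T$.

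Finally, $P_\pm\ge\max(P_+,P_-)$. For strongly observable $\G$, the uniform distribution shows $\delta_+\le2$, so $P_+\ge\frac14(\delta_+/2)^{1/3}T^{1/6}$. As $\max(\delta_+/2,\delta_-/4)\ge\delta_\pm/6$, the lower bound in (\ref{eq:sharp}) follows. Lemma~\ref{lem:barrier} completes the proof.

\medskip
The proof of Lemma~\ref{lem:master} uses the following variant of \cite[Lemma~5]{ACDK15}.
\begin{lemma}\label{lem:graph}
Let $G$ have independence number at most $\alpha$. For $\uu\in\Delta_n$ and $\theta>0$, the arms $k$ that have a loop and satisfy $\uu(N_G(k))\le\theta$ have total $\uu$-mass at most $2\alpha\theta$. Moreover, every $\p\in\mathcal K$ satisfies $\sum_{k\notin W_+(G)}p_k/\p(N_G(k))\le3\alpha\Lambda$.
\end{lemma}

\subsection{Proof of technical lemmas}
\subsubsection{Proof of Lemma~\ref{lem:omd}}
Let $D_t(\x,\mathbf y)=\sum_jb_{t,j}\psi(x_j,y_j)$ and $b_{0,j}=0$. A round with $S_t=0$ has $r_t=0$ and $b_t=0$, so it contributes nothing. In any other round, optimality of $\p_{t+1}$ and the three-point identity give
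\[
\langle\hat\ell_t,\p_t-\p^\dagger\rangle=\langle r_t,\p^\dagger-\p_t\rangle
\le\big[D_t(\p^\dagger,\p_t)-D_t(\p^\dagger,\p_{t+1})\big]+\big[\langle r_t,\p_{t+1}-\p_t\rangle-D_t(\p_{t+1},\p_t)\big].
\]
We bound the second bracket coordinatewise. For $r\le b$,
\[
\sup_{x>0}\{r(x-p)-b\psi(x,p)\}=bp\,(e^{r/b}-1-r/b)\le pr^2/b.
\]
Since $b_{t,j}\ge\max(r_{t,j},\sqrt{S_t/\Lambda})$, the bracket is at most $v_t\sqrt{\Lambda/S_t}$. These terms sum to at most $2\sqrt{\Lambda S_T}$.

The first brackets sum to at most $\sum_t\sum_j(b_{t,j}-b_{t-1,j})\psi(p_j^\dagger,p_{t,j})$, and $b_{t,j}$ is non-decreasing in $t$. For $j=k$ we have $\psi(p_k^\dagger,p_{t,k})\le\Lambda$. This arm contributes at most $\Lambda b_{T,k}\le\sqrt{\Lambda S_T}+\Lambda h_{T,k}$. For $j\ne k$ we have $p_j^\dagger\le p_{t,j}$, so $\psi(p_j^\dagger,p_{t,j})\le p_{t,j}$. Furthermore,
\[
\sum_jp_{t,j}(b_{t,j}-b_{t-1,j})\le\sum_jp_{t,j}\frac{b_{t,j}^2-b_{t-1,j}^2}{b_{t,j}}\le\sum_jp_{t,j}\frac{v_t/\Lambda+r_{t,j}^2}{\sqrt{S_t/\Lambda}}\le2v_t\sqrt{\Lambda/S_t}.
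\]
These terms sum to at most $4\sqrt{\Lambda S_T}$. Adding the three contributions proves the lemma.

\subsubsection{Proof of Lemma~\ref{lem:master}}
Let $A=\sum_ta_t^2$ and $Z_t=\sum_{j\notin W_+(G_t)}p_{t,j}\hat\ell_{t,j}^2$. Since $\p_t'\ge\p_t/2$, Lemma~\ref{lem:graph} gives $\E_tZ_t\le6\alpha\Lambda a_t^2$. For $j\notin W_-(G_t)$ we have $q_{t,j}\ge(1-p_{t,j})/2$. Next,
\[
v_t=\frac12\sum_{i\ne j}p_{t,i}p_{t,j}(\hat\ell_{t,i}-\hat\ell_{t,j})^2\le2\sum_jp_{t,j}(1-p_{t,j})\hat\ell_{t,j}^2.
\]
In conditional expectation, arms outside $W_+(G_t)$ contribute at most $12\alpha\Lambda a_t^2$, and arms outside $W_-(G_t)$ contribute at most $4a_t^2$. Therefore $\E S_T\le16\alpha\Lambda A+2\cdot\circled1^2$.

In (\ref{eq:split}), the arms with loops contribute at most $\sqrt{Z_t}$ to the sum. The last term is at most $2a_t$ when $k\notin W_-(G_t)$. By (\ref{eq:max}),
\[
\E h_{T,k}\le\sqrt{6\alpha\Lambda A}+2\sqrt A+\circled2+\circled3.
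\]
Since $\|\p_t'-\p_t\|_1\le2\gamma$ and $\|\p^\dagger-\e_k\|_1\le2/T$, unbiasedness gives
\[
\E\sum_t(\ell_{t,k_t}-\ell_{t,k})\le\E\sum_t\langle\hat\ell_t,\p_t-\p^\dagger\rangle+2\gamma\sum_ta_t+2\sqrt A.
\]
Now apply Lemma~\ref{lem:omd} and Jensen's inequality, and use $28+\sqrt6+4\le35$ and $7\sqrt2\le10$.

\subsubsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Take $\gamma=\frac12(\delta_\sigma/T)^{1/3}$ and $\uu_t=\frac12\uu^-+\frac1{2n}\mathbf 1_n$. Arms without loops are observed by all other arms. So every $j\in W_\sigma(G_t)$ has $q_{t,j}\ge\rho:=\gamma/(4\delta_\sigma)$.

Let $C_t$ be the largest absolute loss observed before round $t$, with $C_1=0$. Let $\ell_t'$ be $\ell_t$ clipped to $[-C_t,C_t]$, and form $\hat\ell_t$ and $r_t$ from $\ell_t'$. Define
\[
y_t=\sum_jp_{t,j}|r_{t,j}|,\qquad\beta_t^2=64n^2C_t^2+\sum_{s<t}y_s^2,\qquad\Psi(\p)=\sum_j\ln\frac1{np_j}\ge0.
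\]
Replace the update by $\p_t=\arg\min_{\p\in\Delta_n}\big(\beta_t\Psi(\p)-\sum_{s<t}\langle r_s,\p\rangle\big)$. While $\beta_t=0$ we have $r_t=0$, and we keep $\p_t$ uniform.

\textbf{Regret on the clipped losses.}
Strong observability gives $q_{t,j}\ge p_{t,j}(1-p_{t,j})/2$. Therefore
\[
y_t\le2\sum_jp_{t,j}(1-p_{t,j})|\hat\ell_{t,j}|\le4n\min(C_t,\|\ell_t\|_\infty).
\]
It follows that $\beta_t\ge2y_t$, that $\beta_t^2\ge\sum_{s\le t}y_s^2$, and that $\beta_{T+1}\le9n\sqrt V$. Let $D_\Psi$ be the Bregman divergence of $\Psi$. For non-decreasing $\beta_t$, the standard inequality for Follow-the-Regularized-Leader \cite[Lemma~7.1]{O19} gives
\[
\sum_t\langle r_t,\p^\dagger-\p_t\rangle\le\beta_{T+1}\Psi(\p^\dagger)+\sum_t\big(\langle r_t,\p_{t+1}-\p_t\rangle-\beta_tD_\Psi(\p_{t+1},\p_t)\big).
\]
Put $z_j=p_{t,j}r_{t,j}/\beta_t\in[-\frac12,\frac12]$. Maximizing coordinatewise bounds the $t$th summand by
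\[
\beta_t\sum_j\big(-z_j-\ln(1-z_j)\big)\le\beta_t\sum_jz_j^2\le y_t^2/\beta_t.
\]
These terms sum to at most $2(\sum_ty_t^2)^{1/2}\le8n\sqrt V$. Also $\Psi(\p^\dagger)\le n\Lambda$. As in the previous proof, the expected regret on $\ell'$ against $k$ is at most $(9n^2\Lambda+8n+2+2\gamma\sqrt T)\sqrt V$.

\textbf{Clipping error.}
The error is zero if $k_t=k$. Otherwise it is at most $(\ell_{t,k_t}-C_t)^++(-\ell_{t,k}-C_t)^+$. Consider either term. If its arm is outside $W_\sigma(G_t)$, then the term is zero or its loss is observed, so it is at most $C_{t+1}-C_t$. If its arm is in $W_\sigma(G_t)$, it is at most $(x_t-C_t)^+$, where $x_t=\max_{j\in W_\sigma(G_t)}|\ell_{t,j}|$.

Fix $z>0$ and count the rounds with $C_t\le z<x_t$. There are at most $V/z^2$ of them. Each has conditional probability at least $\rho$ of raising the threshold above $z$, so their expected number is also at most $1/\rho$. Hence
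\[
\E\sum_t(x_t-C_t)^+\le\int_0^\infty\min(V/z^2,1/\rho)\,dz=2\sqrt{V/\rho}.
\]
The expected error is at most $2\sqrt V+4\sqrt{V/\rho}$. The lemma follows from $8n+4\le5n^2$ and $2\gamma\sqrt T+4/\sqrt\rho\le13\delta_\sigma^{1/3}T^{1/6}$.

If a bound $M\ge\ell_\infty$ is known, take $C_t=M$ and $\gamma=0$. There is then no clipping error, and the same argument gives regret $O(n^2\Lambda(\sqrt V+M))$.

\subsubsection{Proof of Lemma~\ref{lem:spike}}
Fix an algorithm and draw the $G_t$ independently from $\mu$. A guarantee that holds for all deterministic sequences also holds on average over random ones.

In the \emph{base run}, every loss vector equals $\ell^0$, where $\ell^0=\mathbf 1_n-\e_i$ if $\sigma=+$ and $\ell^0=-\e_i$ if $\sigma=-$. Let $x_j$ be the expected number of plays of arm $j$. The expected regret is $D=\sum_{j\ne i}x_j$, while $V=T$ and $\ell_\infty=1$. If $D\ge\frac14\min(T,dT/m)$, both claims follow because $m\le T$. So assume otherwise.

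Take $k$ and $H$ for this $\x$. Let $\xi_t=1$ if $G_t\in H$ and an independent coin of bias $m/(T\mu(H))$ succeeds, and let $\xi_t=0$ otherwise. The \emph{second run} has losses $\ell^0+\sigma M\xi_t\e_k$, which have sign $\sigma$. Couple the runs by using the same graphs and the same internal randomness.

Let $E_t$ be the event that no round $s<t$ of the base run has both $\xi_s=1$ and $k_s\in N_{G_s}(k)$. On $E_t$ the two runs choose the same $k_t$. The pair $(G_s,\xi_s)$ is independent of the past and of $k_s$, so
\[
\PP(E_t^c)\le\frac mT\,\E_{G\sim\mu}\big[\x(N_G(k))\mid G\in H\big]\le\frac{mD}{dT}\le\frac14.
\]
By the same independence, the expected number of rounds in the second run with $\xi_t=1$ and $k_t=i$ is at least
\[
\frac mT\sum_t\Big(\frac34-\PP_{\rm base}(k_t\ne i)\Big)=m\Big(\frac34-\frac DT\Big)\ge\frac m2.
\]
Compare with arm $k$ if $\sigma=-$, and with any arm other than $i$ if $\sigma=+$. The added losses contribute $M$ to the regret in each of these rounds, and a non-negative amount in all others. The expected regret is thus at least $Mm/2-T$.

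On the other hand, $\E\sqrt V\le\sqrt T+M\sqrt m$ and $\ell_\infty\le M+1$. Letting $M\to\infty$ shows that the algorithm's coefficients satisfy $P\ge\sqrt m/2$ and $Q\ge m/2$.

\subsubsection{Proof of Lemma~\ref{lem:noise}}
\textbf{A hard distribution of graphs.}
Let $\mathcal U=\{\uu\in\Delta_n:u_j\ge1/(2n)\ \forall j\}$ and
\[
\kappa=\max_{\mu,\p}\min_{\uu\in\mathcal U}\ \E_{G\sim\mu,\,k\sim\p}\frac{\I\{k\in W_+(G)\}}{\uu(N_G(k))}.
\]
The objective is continuous, convex in $\uu$, and linear in each of $\mu$ and $\p$. The minimax theorem in $(\uu,\mu)$ gives $\kappa\ge\delta_+$. Fix a maximizing $\mu$, and then a saddle point $(\uu,\p)$ for that $\mu$. Put $w(G,k)=\I\{k\in W_+(G)\}/\uu(N_G(k))$, which is at most $2n$. Then
\begin{align}\label{eq:saddle}
\E_{\mu\times\p}\,w=\kappa,\qquad\E_\mu w(G,k)\le\kappa\quad\forall k,\qquad\E_{\mu\times\p}\big[w^2\,\I\{j\in N_G(k)\}\big]\le2\kappa\quad\forall j.
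\end{align}
The first two statements are the saddle property. For the third, the derivative at $\uu$ towards $\uu'=\frac12\e_j+\frac1{2n}\mathbf 1_n$ is non-negative. This says that $\E[w^2\uu'(N_G(k))]\le\E[w^2\uu(N_G(k))]=\kappa$.

Values of $w$ below $\kappa/2$ contribute at most $\kappa/2$ to its mean, and $L$ dyadic intervals cover $[\kappa/2,2n]$. So some $d\in[\kappa/2,2n]$ has $\E[w\,\I\{d\le w<2d\}]\ge\kappa/(2L)$. Define
\[
f=\kappa/d,\qquad H_k=\{G:d\le w(G,k)<2d\},\qquad g_j(k)=\mu\{G\in H_k:j\in N_G(k)\}.
\]
Arm $k$ has no loop in any graph of $H_k$, so $g_k(k)=0$. By (\ref{eq:saddle}) and the choice of $d$,
\[
g_j(k)\le\mu(H_k)\le f,\qquad\E_{k\sim\p}\,\mu(H_k)\ge\frac f{4L},\qquad\E_{k\sim\p}\,g_j(k)\le\frac{2f}d.
\]

\textbf{A set of good arms.}
Let $s=\lfloor d/(32L)\rfloor$. Since $d\ge32L$, we have $s\ge\max(1,d/(64L))$. Draw $z_1,\dots,z_s$ independently from $\p$ and let $A=\{1,2,z_1,\dots,z_s\}$. Let $H_i'$ be the set of graphs in $H_{z_i}$ in which no arm of $A$ observes $z_i$. A union bound gives
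\[
\E\,\mu(H_i')\ge\frac f{4L}-(s+1)\frac{2f}d\ge\frac f{8L}.
\]
As $\mu(H_i')\le f$, the set $I=\{i:\mu(H_i')\ge f/(16L)\}$ has $\E|I|\ge s/(16L)$.

Let $Z=\max_j\sum_ig_j(z_i)/f$. For each $j$ the summands are independent, lie in $[0,1]$, and have total mean at most $2s/d\le1$. Hence $\E e^Z\le ne^{e-1}$, and so $\E Z+1\le L$. We can therefore fix an outcome with $|I|\ge s(Z+1)/(16L^2)$. In particular, $I$ is non-empty.

\textbf{The testing argument.}
Let $R$ be the algorithm's worst-case regret for losses in $[0,1]$. Draw the graphs independently from $\mu$. In the base environment, arms in $A$ have independent Bernoulli$(1/2)$ losses, and all other arms have loss $1$. Let $x_j$ be the expected number of plays of $j$. Then $\sum_{j\notin A}x_j\le2R$. Averaging over $I$ gives an index $i\in I$ such that $k=z_i$ satisfies
\[
\sum_{j\notin A}x_jg_j(k)\le\frac{2RfZ}{|I|}\le\frac{2048L^3Rf}d.
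\]
Let $\varepsilon=\min\{\frac14,\frac1{256}\sqrt{d/(L^3fR)}\}$. In the alternative environment, change the mean of arm $k$ only in rounds with $G_t\in H_i'$. Set it to $\frac12-\varepsilon$ if $x_k\le T/2$, and to $\frac12+\varepsilon$ otherwise.

Only arms outside $A$ can see the change, and $G_t$ is independent of $k_t$. Each changed observation has relative entropy at most $3\varepsilon^2$. By the chain rule, the relative entropy from the base history to the alternative history is at most $3\varepsilon^2\sum_{j\notin A}x_jg_j(k)\le1/8$. By Pinsker's inequality, the expected number of plays of $k$ changes by at most $T/4$.

In the first case compare with $k$, and in the second with an arm of $\{1,2\}\setminus\{k\}$. In both cases the comparator has the smallest mean loss. In expectation, at least $T/4$ rounds use an arm whose mean is larger by at least $\varepsilon\mu(H_i')$. Thus $R\ge\varepsilon fT/(64L)$.

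If $\varepsilon=1/4$, then $f\ge\kappa/(2n)$ and $T\ge n^3$ give $R=\Omega(\kappa T^{2/3}/L)$. Otherwise $fd=\kappa$ gives $R^{3/2}=\Omega(\sqrt\kappa\,T/L^{5/2})$. Either bound implies the lemma.

\subsubsection{Proof of Lemma~\ref{lem:graph}}
Let $S$ be any subset of the arms in question with $\uu(S)>0$. Counting edges in two ways,
\[
\sum_{j\in S}u_j\,\uu(\{k\in S:j\to k\})=\sum_{k\in S}u_k\,\uu(N_G(k)\cap S)\le\theta\,\uu(S).
\]
So some $j\in S$ has out-neighbors of mass at most $\theta$ in $S$. Delete its in-neighbors and out-neighbors, which include $j$ and have mass at most $2\theta$ in $S$. Start from the whole set and repeat until no mass remains. The selected arms are independent, so there are at most $\alpha$ steps. This proves the first claim.

For the second claim, every arm with a loop has $\p(N_G(k))\ge1/(nT)$. Hence the sum equals
\[
\int_0^{nT}\p\big(\{k\notin W_+(G):\p(N_G(k))<1/z\}\big)\,dz\le1+\int_1^{nT}\frac{2\alpha}z\,dz\le3\alpha\Lambda.
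\]

\section{Proof of Theorems~\ref{thm:Q} and~\ref{thm:short}}
\subsection{Main proofs}
\paragraph{Theorem~\ref{thm:Q}.}
Suppose $\G$ is strongly observable. Any constant sequence $\pi_t$ is a $(2,T)$-cover, so (\ref{eq:coverQ}) with $\ell_\infty^-=0$ gives $Q_+=\widetilde O(\sqrt{\alpha T})$. This step does not use $T\ge n^3$. The sequence $\pi_t=\uu^-$ is a $(\max(2,\delta_-),0)$-cover, so (\ref{eq:coverQ}) also gives the upper bound on $Q_-\le Q_\pm$. The lower bounds were proved in Appendix~\ref{app:main}; see in particular (\ref{eq:lowminus}).

Now suppose $\G$ is not strongly observable, so that $\delta_+\ge1$. Run Algorithm~\ref{alg} with $\uu_t$ as in Theorem~\ref{thm:P} and $\gamma=\frac12(\delta_+/T)^{1/3}$. By (\ref{eq:explore}), both $\circled1$ and $\circled2$ are at most $2\delta_+^{1/3}T^{2/3}\ell_\infty$, and $\circled3\le2n\ell_\infty/\gamma\le4T^{2/3}\ell_\infty$. Since $\sqrt{\alpha T}\le T^{2/3}$, Lemma~\ref{lem:master} gives the upper bound. The lower bound is Lemma~\ref{lem:noise} if $\delta_+\ge64L$, and the weakly observable case of \cite[Theorem~1]{ACDK15} otherwise. Both apply to non-positive losses after a shift.

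\paragraph{Theorem~\ref{thm:short}, upper bounds.}
The bound on $Q_+$ was just proved. The uniform distribution is an $(n,0)$-cover. For $d<n$, let $\pi_{t,k}$ be proportional to $2^{c_{t,k}}$, where $c_{t,k}$ counts the bad rounds of $k$ before $t$. Arms of $W_-(G_t)$ have loops. By Lemma~\ref{lem:graph}, the total weight therefore grows by a factor of at most $1+2\alpha/d$ in each round. Hence $2^{c_{T+1,k}}\le ne^{2\alpha T/d}$, and we have a $(d,B)$-cover with $B\le\log_2n+3\alpha T/d$.

For $Q_\sigma$, take $d=\min(n,\alpha^{2/3}T^{1/3})$. Then $\sqrt{dT}=F$ and $B\le\log_2n+3F$. For $P_\sigma$, take $d=\min(n,\alpha^{3/5}T^{2/5})$. Then $B\le\log_2n+3d^{2/3}T^{1/3}$, and $d^{1/3}T^{1/6}$ is the claimed rate. In both cases $\alpha\le d\le T$, so $\sqrt\alpha\le d^{1/3}T^{1/6}$. The bounds now follow from (\ref{eq:coverQ}) and (\ref{eq:coverP}).

\paragraph{Theorem~\ref{thm:short}, lower bounds.}
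Let $s=\alpha-1$ and let $d$ be an integer with $s\le d\le n-1$. To draw a graph from $\mu$, choose a uniformly random $s$-element subset of $[d]$. Give these arms only their loops, and make the remaining arms a clique with loops. The independence number is $\alpha$.

Given $\x\ge0$, let $k$ minimize $x_k$ over $[d]$, and let $H$ be the event that $k$ is in the chosen subset. On $H$ we have $N_G(k)=\{k\}$. So Lemma~\ref{lem:spike} applies with $\sigma=-$, $i=n$ and $\phi=s/d$.

First take $d=\min(n-1,\lfloor s^{2/3}T^{1/3}\rfloor)$ and $m=\sqrt{dT}$. Then $m\le sT/d$, and $Q_-\ge\frac14\sqrt{dT}=\Omega(F)$. Next take $d=\min(n-1,\lfloor s^{3/5}T^{2/5}\rfloor)$ and $m=d^{2/3}T^{1/3}$. Again $m\le sT/d$, and $P_-\ge\frac14d^{1/3}T^{1/6}$, which has the claimed order. Both choices satisfy $d\ge s$ because $\alpha\le\min(n,T)$.

\subsection{Proof of Lemma~\ref{lem:cover}}
Take $\uu_t=\frac12\pi_t+\frac1{2n}\mathbf 1_n$ and put $\rho=\gamma/(2d)$. Strong observability gives $\circled1=0$. Every arm $j$ outside $W_-(G_t)$ has $q_{t,j}\ge\gamma/4\ge\rho$, and this includes every arm of $W_+(G_t)$. The comparator has $q_{t,k}\ge\rho$ in all rounds that are not bad for it.

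\textbf{Adaptive bound.}
Let $\gamma=\frac12(d/T)^{1/3}$. By (\ref{eq:max}), $\circled2\le\sqrt{V/\rho}$, and the rounds that are not bad contribute at most $\sqrt{V/\rho}$ to $\circled3$. The bad rounds form a deterministic set. They contribute at most
\[
\sum_{t\text{ bad}}\E\,\hat\ell_{t,k}^-=\sum_{t\text{ bad}}\ell_{t,k}^-\le\sqrt{BV}.
\]
Since $1/\sqrt\rho=2d^{1/3}T^{1/6}$, Lemma~\ref{lem:master} gives (\ref{eq:coverP}).

\textbf{Worst-case bound.}
Let $\gamma=\frac12\sqrt{d/T}$. Let $C_t$ be the largest negative part of a loss observed before round $t$, with $C_1=0$. Run Algorithm~\ref{alg} on the losses $\ell_{t,j}'=(\ell_{t,j}+C_t)^+\in[0,2\ell_\infty]$. For these losses, $\circled3=0$ and $\circled2\le8\ell_\infty/\gamma\le16\ell_\infty\sqrt T$. Lemma~\ref{lem:master} with $a_t=2\ell_\infty$ bounds their regret against $k$ by the first term of (\ref{eq:coverQ}).

To return to the true losses, observe that
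\[
\ell_{t,k_t}-\ell_{t,k}\le\ell_{t,k_t}'-\ell_{t,k}'+(\ell_{t,k}^--C_t)^+.
\]
The last term totals at most $B\ell_\infty^-$ over the bad rounds. In every other round, $\E_t[C_{t+1}-C_t]\ge\rho\,(\ell_{t,k}^--C_t)^+$. Since $C_t$ is non-decreasing and $C_{T+1}\le\ell_\infty^-$, those rounds contribute at most $\ell_\infty^-/\rho=4\ell_\infty^-\sqrt{dT}$ in expectation. This proves (\ref{eq:coverQ}).

\end{document}
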